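\documentclass{amsart}
\usepackage[a4paper,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\setlist[description]{leftmargin=*}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dH}{\mathrm{d}_H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\stress}{Stress}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The approximability of hyperbolic stress]{Stress-minimizing hyperbolic embedding: Polynomial approximation and polynomial hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact distances between $n$ points of hyperbolic space can be turned into coordinates by one eigendecomposition. For inexact data the standard objective is stress, the least-squares error in the distances. We show that in every fixed dimension $d\ge4$ the best approximation factor for hyperbolic stress that is achievable in polynomial time is $n^{\Theta(1)}$, unless $\mathrm{P}=\mathrm{NP}$. Approximation within $n^{1/2-\gamma}$ is NP-hard for $d\ge5$ and every $\gamma>0$, even if the data come from points in dimension $d+1$. For $d=4$ the factor $n^{1/6-\gamma}$ is NP-hard. Thus no efficiently minimizable proxy, such as strain, can come with a constant or polylogarithmic guarantee for stress. Conversely, we give a method with factor $O(n^5\log n)$ in every fixed dimension $d\ge2$, whatever the curvature and the diameter of the data.
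\end{abstract}

\maketitle

\section{Introduction}

Many methods for embedding networks and dissimilarities into hyperbolic space are attempts to minimize one function, the \emph{stress}. Examples are \texttt{H-MDS} \cite{Walter}, \texttt{Rigel} \cite{Zhao} and \texttt{HyPy} \cite{CK}. Stress is not convex, and these methods give no bound on how far they end from its minimum. Keller-Ressel and Nargang \cite{KN} proposed to minimize a transformed objective, the \emph{strain}, instead. Their method \texttt{hydra} does so by an eigendecomposition, and it finds an embedding of zero stress whenever there is one. Their experiments indicate that strain remains a good proxy for stress on real networks. This leads to the question whether exact recovery is stable: if the data can be embedded with small stress, can an embedding of comparable stress be found efficiently, by way of strain or by any other route?

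Here we answer this question, up to the value of an exponent, in all dimensions $d\ge4$. We prove that losing a power of the number of points is unavoidable unless $\mathrm{P}=\mathrm{NP}$. The obstruction is caused by negative curvature, and it appears although every distance is given and all pairs have the same weight. We also prove that nothing worse than a power of the number of points needs to be lost. This requires a new method, because the approximation ratio of \texttt{hydra} is unbounded already for four points.

\section{Hyperbolic Embeddings and their Stress}

\subsection{The hyperboloid}
We follow the conventions of \cite{KN}; see \cite{Ratcliffe} for background. The Lorentz product on $\RR^{d+1}$ is $X\circ Y=X_1Y_1-X_2Y_2-\dots-X_{d+1}Y_{d+1}$, and hyperbolic $d$-space is
\[\cH_d=\{X: X\circ X=1,\ X_1>0\},\qquad \cosh\dH(X,Y)=X\circ Y.\]
Passing to curvature $-\kappa$ divides all distances by $\sqrt\kappa$ and does not affect approximation ratios, so we take $\kappa=1$ throughout. We will use the horosphere
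\begin{equation}\label{eq:horo}
P(x)=\big(1+\tfrac12|x|^2,\ \tfrac12|x|^2,\ x\big)\in\cH_{k+1}\quad(x\in\RR^k),\qquad P(x)\circ P(x')=1+\tfrac12|x-x'|^2 .
\end{equation}
Note that $P(x)$ is the image of $(1,x,|x|^2)$ under an invertible linear map.

\subsection{The Poincar\'e ball}
The same space can be modelled on the open unit ball $\cB_d\subset\RR^d$. Let $z,z'\in\cB_d$ have hyperbolic distances $r,r'$ from the origin and unit directions $u,u'$. Then
\begin{align}
\cosh\dH(z,z')&=1+\frac{2|z-z'|^2}{(1-|z|^2)(1-|z'|^2)}\label{eq:ball}\\
&=\cosh(r-r')+\tfrac12\sinh r\,\sinh r'\,|u-u'|^2.\label{eq:polar}
\end{align}

\subsection{The approximation problem}
The input is a symmetric, non-negative $n\times n$ matrix $D=[d_{ij}]$ with zero diagonal, where $n\ge2$. For points $Y_1,\dots,Y_n$ of hyperbolic $d$-space put
\[\stress(Y)^2=\sum_{i,j=1}^n\big(d_{ij}-\dH(Y_i,Y_j)\big)^2 .\]
We write $\OPT_d(D)$ for the minimum of $\stress(Y)$, and $\varepsilon_d(D)$ for the minimum of the \emph{maximal error} $\max_{i,j}|d_{ij}-\dH(Y_i,Y_j)|$. Clearly $\varepsilon_d(D)\le\OPT_d(D)$. The dimension $d$ is fixed, and $c,C$ denote positive constants that depend at most on $d$ and may change from line to line.

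\subsection{Relation to prior work and contributions}
Earlier results fall into three groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Hyperbolic targets.} Spectral methods with exact recovery were developed in \cite{Wilson,Sala,KN}, with a landmark version in \cite{KN2}. The perturbation bound of \cite{Sala} grows exponentially with the diameter and depends on the conditioning of the configuration. Tabaghi and Dokmani\'c \cite{TD} use a semidefinite relaxation followed by a low-rank approximation. None of these works bounds the ratio of the resulting stress to $\OPT_d(D)$.
\item \textbf{Trees and Euclidean targets.} These are the limiting cases of very strong and of vanishing curvature. Least-squares tree fitting is NP-hard \cite{Day}, but it has an $O(\sqrt{\log n\log\log n})$-approximation \cite{AC}. Constant factors are known for the maximal error \cite{Agarwala} and for the total error \cite{CDKPT}. Fitting to the line has a logarithmic approximation \cite{Dhamdhere}. For Euclidean multidimensional scaling, NP-hardness and guarantees with an additive error are proved in \cite{Demaine,Bakshi,ABH}.
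\item \textbf{Missing entries and worst-case objectives.} If only some distances or inner products are prescribed, exact realization in fixed dimension is already NP-hard \cite{Saxe,ELV}. Polynomial-factor hardness is known for the bi-Lipschitz distortion of embeddings into $\RR^d$ \cite{MS}, an objective that is decided by the worst pair of points.
\end{itemize}
To our knowledge, neither a super-constant lower bound nor an upper bound depending only on $n$ was known for the approximability of hyperbolic stress. Theorems~\ref{thm:upper} and~\ref{thm:lower} provide both. In particular, hyperbolic embedding is much harder to approximate than tree fitting, of which it is often regarded as a continuous relaxation. Our reductions start from realization problems in the style of \cite{Saxe,ELV}. The new step is to make a \emph{complete} hyperbolic distance matrix behave like an incomplete one.

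\section{An approximation method and its limits}

\subsection{The unfold algorithm}
For a symmetric non-negative matrix $\tau$, the \emph{single-linkage ultrametric} of $\tau$ assigns to $i\ne j$ the minimum, over all chains of indices from $i$ to $j$, of the largest entry of $\tau$ along the chain. Its balls are called \emph{clusters}. The method \texttt{unfold}, shown as Algorithm~\ref{algo}, has three parts.
\begin{itemize}
\item Step A drops the constraint on the dimension. Once the distances to one point are fixed, as in \cite{Agarwala}, this is a semidefinite program; compare \cite{TD}.
\item Steps B1--B3 reduce the dimension. At each location and scale, the lifted points lie close to a $d$-dimensional subspace, which we select by the maximal-volume principle \cite{GT}. These subspaces are then rotated into one another. As in Reifenberg-type parameterizations \cite{DT}, the error is of second order in the distances to the subspaces.
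\item Step C covers the case in which the optimal error is not small. It adapts the line embedding of Matou\v{s}ek \cite{Matousek}.
\end{itemize}

\begin{algorithm}[!htb]
\caption{\texttt{unfold}$(D,d,\varepsilon)$}\label{algo}
\begin{description}
\item[Input] A matrix $D$, a dimension $d\ge2$ and a tolerance $\varepsilon>0$.
\item[Step A] (`Lifting') Find $z_1=0,z_2,\dots,z_n\in\cB_n$ whose hyperbolic distances $\rho_{ij}$ satisfy $|\rho_{ij}-d_{ij}|\le4\varepsilon$. Stop if none are found. If they span at most $d$ dimensions, return them.
\item[Step B1] (`Hierarchy') Let $E$ be the single-linkage ultrametric of
\[\tau_{ij}=(1-|z_i|^2)(1-|z_j|^2)(\sinh\rho_{ij}+\varepsilon).\]
\item[Step B2] (`Local subspaces') For an index $k$ and a scale $t>0$, take the span of $d$ vectors of maximal volume among
\[z_i/\max(t,E_{ik}),\qquad i=1,\dots,n.\]
Only $O(n)$ subspaces are needed. They form a rooted tree whose $i$-th leaf contains $z_i$; see Lemma~\ref{lem:flatten}.
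\item[Step B3] (`Unfolding') Rotate each subspace onto its parent through their principal angles. Carry each $z_i$ to the root subspace, and identify this subspace with $\RR^d$.
\item[Step C] (`Planar candidate') Let $F$ be the single-linkage ultrametric of $|u_i-u_j|$, where $u_i$ is the direction of $z_i$ (arbitrary if $z_i=0$). Order the indices so that each cluster of $F$ is an interval. Place them in $\cB_2$ in this order, with radii $|z_i|$ and with the angle $F_{ij}/n$ between consecutive indices $i,j$.
\item[Return] The output of B3 or of C, whichever has the smaller maximal error.
\end{description}
\end{algorithm}

All proofs are collected in Appendix~\ref{app}. The first theorem is a stable form of exact recovery. It assumes nothing about the diameter or the conditioning of the data.

\begin{thm}[Polynomial Approximation]\label{thm:upper}
Let $d\ge2$. If $\varepsilon\ge\varepsilon_d(D)$, then \texttt{unfold}$(D,d,\varepsilon)$ returns points of $\cB_d$ with maximal error at most $C\varepsilon\,n^4\log n$. Consequently, for rational $D$ and $\eta>0$ one can compute an embedding $Y$ with
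\[\stress(Y)\le C\,n^5\log n\cdot\max\big(\OPT_d(D),\eta\big)\]
in time polynomial in the input length, $\max d_{ij}$ and $\log(1/\eta)$.
\end{thm}

The parameter $\eta$ only accounts for finite precision. The running time must depend on $\max d_{ij}$, because the coordinates need a proportional number of digits; see \cite{Sala}.

\subsection{Hardness of approximation}
The second theorem shows that a polynomial factor is necessary.

\begin{thm}[Polynomial Hardness]\label{thm:lower}
Put $c_4=1/6$ and $c_d=1/2$ for $d\ge5$. For every $d\ge4$ and $0<\gamma<c_d$ it is NP-hard, given rational $D$ and $\theta$, to distinguish between
\[\OPT_d(D)\le\theta\qquad\text{and}\qquad\OPT_d(D)>n^{c_d-\gamma}\,\theta .\]
This holds for instances with $\max d_{ij}=O(\log n)$ and $\theta\ge n^{-O(1)}$. For $d\ge5$ it holds even if $D$ is the distance matrix of given points of $\cH_{d+1}$, rounded to any sufficiently large polynomial number of digits.
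\end{thm}

The mechanism is as follows. Suppose that two points are lifted off a totally geodesic subspace by short normal vectors. The inner product of these vectors enters their distance with the weight $1/\sinh\dH$. On a horosphere this weight decays like the inverse \emph{square} of the Euclidean separation. We draw a planar graph on a horosphere, using wires of $R$ points that carry normal frames. In suitable units, wrong inner products between all $R^2$ distant pairs cause a stress of order only $R^{-1}$, so these entries are effectively missing. Turning a frame slowly along a wire causes a stress of order $R^{-1/2}$, so the wires are effectively rigid. At the junctions we let one vector of each frame fade out like a square root. This creates a hinge, and thereby a discrete choice, at the cost of logarithmic factors. In Euclidean space the weight is the inverse first power of the separation, and the construction yields no gap.

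\subsection{Remarks on strain as a proxy for stress}
On the instances for $d\ge5$, before rounding, \texttt{hydra} is exact in dimension $d+1$. One dimension lower, Theorem~\ref{thm:lower} applies to it, to any polynomial number of descent steps started from its output (the method \texttt{hydra+} of \cite{KN}), and to any other efficiently minimizable proxy.

For \texttt{hydra} itself there is no bound in terms of $n$ at all. Consider the metric
\[d_{12}=d_{34}=1,\qquad d_{13}=d_{24}=T,\qquad d_{14}=d_{23}=T+1\]
with $T$ large. Merging the two close pairs shows that $\OPT_2(D)\le\sqrt8$. In dimension two, \texttt{hydra} uses the eigenvectors $(1,1,1,1)$, $(1,1,-1,-1)$ and $(1,-1,1,-1)$ of $[\cosh d_{ij}]$, whose eigenvalues all have modulus of order $e^T$. It therefore places the points $1$ and $2$ at distance $T/2+O(1)$ from the origin, at an angle bounded away from zero. By \eqref{eq:polar} their distance is $T+O(1)$ instead of $1$.

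\section{Discussion}
For $d\ge4$ the two theorems determine the approximability of hyperbolic stress up to the exponent. We point out what they leave open.
\begin{itemize}
\item The exponents $1/2$ and $5$ are far apart. The method \texttt{unfold} establishes a worst-case bound, and we make no claim about its practical performance.
\item The lower bound does not cover $d=2,3$. Our construction needs three dimensions to hold a planar drawing and at least one more for the normal vectors.
\item The hard instances are close to being embeddable. They exclude relative guarantees, but not guarantees with a constant additive error per pair.
\item The wires are rigid only because their frames fill the normal space. It would be interesting to know whether a few extra dimensions allow a polylogarithmic factor relative to $\OPT_d(D)$.
\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Unfolding and stable recovery}
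Let $\Pi,\Pi'$ be $d$-dimensional subspaces of a Euclidean space, with principal angles $\varphi_k\in[0,\pi/2]$. They have orthonormal bases $(e_k)$ and $(e_k')$ with $e_k'=\cos\varphi_k\,e_k+\sin\varphi_k\,f_k$, where the $f_k$ with $\varphi_k>0$ are orthonormal and orthogonal to $\Pi$. The \emph{rotation} from $\Pi$ to $\Pi'$ is the isometry $e_k\mapsto e_k'$. Its inverse is the rotation from $\Pi'$ to $\Pi$.

\begin{lem}\label{lem:roll}
Let $\Pi_0,\dots,\Pi_m$ be $d$-dimensional subspaces with rotations $U_l:\Pi_{l-1}\to\Pi_l$, and let $a\in\Pi_0$ and $b\in\Pi_m$. Suppose that both $\Pi_{l-1}$ and $\Pi_l$ are within distance $\alpha_l$ of $a$ and within distance $\beta_l$ of $b$. Then
\[\big|\ip{U_m\cdots U_1a}{b}-\ip ab\big|\le4\sum_{l\le l'}\alpha_l\beta_{l'}.\]
\end{lem}

\begin{proof}
Let $Q_l$ be the orthogonal projection onto $\Pi_l$, and put $\xi_l=U_lQ_{l-1}a-Q_la\in\Pi_l$. Use the notation above for the pair $\Pi_{l-1},\Pi_l$, omitting indices with $\varphi_k=0$. The vectors $f_k'=-\sin\varphi_k\,e_k+\cos\varphi_k\,f_k$ are orthonormal and orthogonal to $\Pi_l$, and
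\[e_k-e_k'=-\tan(\varphi_k/2)\,(f_k+f_k'),\qquad \tan(\varphi_k/2)\,e_k'=\frac{f_k-\cos\varphi_k\,f_k'}{1+\cos\varphi_k}.\]
The first identity gives $\xi_l=-\sum_k\tan(\varphi_k/2)\ip a{f_k+f_k'}e_k'$, so $|\xi_l|\le2\alpha_l$ by Bessel's inequality. The second identity and Cauchy--Schwarz then give
\[|\ip{\xi_l}b|\le\sum_k|\ip a{f_k+f_k'}|\,\big(|\ip b{f_k}|+|\ip b{f_k'}|\big)\le4\alpha_l\beta_l.\]
By telescoping, $U_m\cdots U_1a-Q_ma=\sum_lU_m\cdots U_{l+1}\xi_l$. Since $\ip{Q_ma}b=\ip ab$, the difference to be bounded equals $\sum_l\ip{\xi_l}{b_l}$, where $b_l=U_{l+1}^{-1}\cdots U_m^{-1}b$. The same telescoping in the reverse direction gives $|b_l-Q_lb|\le2\sum_{l'>l}\beta_{l'}$. As $\ip{\xi_l}{Q_lb}=\ip{\xi_l}b$, the lemma follows.
\end{proof}

The next lemma finds a low-rank Gram matrix when the permitted errors form an ultrametric, however widely their sizes vary.

\begin{lem}\label{lem:flatten}
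Let $z_1,\dots,z_n$ span more than $d$ dimensions, and let $E$ be an ultrametric with $E_{ij}>0$ for $i\ne j$. Suppose that there are $z_i^*\in\RR^d$ and $K>0$ with
\[|\ip{z_i}{z_j}-\ip{z_i^*}{z_j^*}|\le KE_{ij}\qquad\text{for all }i,j.\]
Then Steps B2 and B3 yield $z_i'\in\RR^d$ with $|z_i'|=|z_i|$ and
\[|\ip{z_i}{z_j}-\ip{z_i'}{z_j'}|\le2(d+1)^4(n+1)^2KE_{ij}.\]
\end{lem}

\begin{proof}
The construction is invariant under scaling of $E$, so assume $K=1$.

\emph{Local subspaces.} Fix $k$ and $t>0$, and put $w_i=\max(t,E_{ik})$, $v_i=z_i/w_i$ and $v_i^*=z_i^*/w_i$. Since $E_{ij}\le\max(w_i,w_j)$, the Gram matrices of $(v_i)$ and $(v_i^*)$ differ entrywise by at most $1/t$. Let $B$ index $d$ of the $v_i$ of maximal volume, let $\Pi$ be their span, and let $i\notin B$. There is a linear relation $\sum_{j\in B\cup\{i\}}\mu_jv_j^*=0$ with $\max|\mu_j|=1$, and then $|\sum\mu_jv_j|\le(d+1)/\sqrt t$. So one of these $d+1$ vectors is within $(d+1)/\sqrt t$ of the span of the others. By maximality, their $(d+1)$-volume is at most $(d+1)/\sqrt t$ times the volume of $B$. Hence $\dist(v_i,\Pi)\le(d+1)/\sqrt t$, that is,
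\begin{equation}\label{eq:flat}
\dist(z_i,\Pi)\le(d+1)\max(t,E_{ik})/\sqrt t\qquad\text{for all }i.
\end{equation}

\emph{The tree.} Let $S$ be a cluster of diameter $t_0$, and let $t_1$ be the diameter of its parent cluster. For the full set put $t_1=t_0$. For $k\in S$ and positive $t\in[t_0,t_1]$, the weight $w_i$ equals $t$ if $i\in S$, and otherwise depends on neither $k$ nor $t$. The volume of any $B$ is thus a constant multiple of $t^{-|B\cap S|}$. Only $d+1$ exponents occur. So the range of $t$ is covered by at most $d+1$ consecutive intervals, on each of which one $B$ is maximal, common endpoints included.

Join the corresponding subspaces in a path, and join the last one to the first subspace of the parent cluster. The weights of $S$ and of its parent agree at $t=t_1$. We obtain a tree of subspaces in which every edge has a scale $t>0$ such that both of its ends satisfy \eqref{eq:flat} for all $k\in S$. The first subspace of $\{i\}$ contains $z_i$, as is seen by letting $t\to0$ in \eqref{eq:flat}. Step B3 is therefore well defined and preserves norms.

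\emph{The error.} Let $i\ne j$ and $T=E_{ij}$. The path between the two leaves has $m<(d+1)(n+1)$ edges, and $\ip{z_i'}{z_j'}=\ip{U_m\cdots U_1z_i}{z_j}$ for the rotations along it. The scales $t_l$ of its edges increase to $T$ on the side of $i$ and then decrease on the side of $j$. By \eqref{eq:flat}, Lemma~\ref{lem:roll} applies to $a=z_i$ and $b=z_j$ with
\[(\alpha_l,\beta_l)=(d+1)\big(\sqrt{t_l},\,T/\sqrt{t_l}\big)\]
on the side of $i$, and with these two values exchanged on the side of $j$. Then $\alpha_l$ is non-decreasing and $\alpha_l\beta_l=(d+1)^2T$. Hence $\alpha_l\beta_{l'}\le(d+1)^2T$ for $l\le l'$, and the error is at most $2m(m+1)(d+1)^2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step A.} Take a configuration in $\cB_d$ with maximal error at most $\varepsilon$ and with its first point at the origin. Move the $i$-th point radially to distance $d_{1i}$ from the origin. The maximal error is then at most $3\varepsilon$. With these radii fixed, \eqref{eq:polar} shows that the conditions $|\rho_{ij}-d_{ij}|\le3\varepsilon$ are linear inequalities for the Gram matrix of the unit directions. This semidefinite program is therefore feasible. Solving it approximately by the ellipsoid method \cite{GLS}, factorizing and rounding gives rational $z_i$ with maximal error at most $4\varepsilon$.

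\emph{Step C.} We have $F_{ij}\le|u_i-u_j|\le nF_{ij}$. In the chosen order, $F_{ij}$ is the largest value of $F$ on the consecutive pairs between $i$ and $j$. So the new angle between $i$ and $j$ lies in $[F_{ij}/n,F_{ij}]\subset[0,2]$, and the new directions satisfy
\[|u_i-u_j|/(2n^2)\le|u_i'-u_j'|\le|u_i-u_j|.\]
By \eqref{eq:polar}, each $\cosh\rho_{ij}$ is multiplied by a factor in $[1/(4n^4),1]$. The planar candidate thus has maximal error at most
\begin{equation}\label{eq:planar}
4\varepsilon+\log(8n^4).
\end{equation}
This suffices if $\varepsilon\ge1$, so let $\varepsilon<1$.

\emph{Step B1.} We claim that
\begin{equation}\label{eq:chain}
E_{ij}\le\tau_{ij}\le Cn^2E_{ij}\qquad(i\ne j).
\end{equation}
The first inequality is trivial. Put $y_i=1-|z_i|^2$ and $s_{ij}=|z_i-z_j|$, so that $|y_i-y_j|\le2s_{ij}$. By \eqref{eq:ball},
\[y_iy_j\sinh\rho_{ij}=2s_{ij}\big(s_{ij}^2+y_iy_j\big)^{1/2},\]
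and the square root lies between $\max(s_{ij},y_i/2)$ and $s_{ij}+y_i$. Hence $\tau_{ij}$ agrees with
\[\tilde\tau_{ij}=s_{ij}(s_{ij}+y_i)+\varepsilon y_i^2\]
up to a factor $5$. Consider a chain from $i$ to $j$ without repetitions, and let $k,l$ be its step with the largest $s_{kl}$. Then $s_{ij}\le ns_{kl}$ and $y_i\le y_k+2ns_{kl}$. Therefore $\tilde\tau_{ij}\le11n^2\tilde\tau_{kl}$, which proves \eqref{eq:chain}.

\emph{Steps B2 and B3.} Return to the configuration in $\cB_d$ with maximal error at most $\varepsilon$. Move each point radially, by at most $5\varepsilon$, to a point $z_i^*$ with $|z_i^*|=|z_i|$. The distances $\rho_{ij}^*$ of these points differ from $\rho_{ij}$ by at most $15\varepsilon$, so
\[|\cosh\rho_{ij}^*-\cosh\rho_{ij}|\le C\varepsilon(\sinh\rho_{ij}+\varepsilon).\]
Since the norms agree, \eqref{eq:ball} gives
\begin{equation}\label{eq:convert}
\ip{z_i}{z_j}-\ip{z_i^*}{z_j^*}=\tfrac14y_iy_j(\cosh\rho_{ij}^*-\cosh\rho_{ij}).
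\end{equation}
By \eqref{eq:chain}, Lemma~\ref{lem:flatten} applies with $K=C\varepsilon n^2$. Now use \eqref{eq:convert} with $z'$ in place of $z^*$, together with $E_{ij}\le\tau_{ij}$. The distances $\rho_{ij}'$ of the unfolded points satisfy
\[|\cosh\rho_{ij}'-\cosh\rho_{ij}|\le\delta(\sinh\rho_{ij}+\delta),\qquad\text{where }\delta=Cn^4\varepsilon\ge\varepsilon .\]
If $\delta>1/4$, then \eqref{eq:planar} is at most $C\delta\log n$, as required. If $\delta\le1/4$, put $h=4\delta$ and note that
\begin{align*}
\cosh(\rho+h)-\cosh\rho&\ge h\sinh\rho+h^2/2&&(\rho\ge0),\\
\cosh\rho-\cosh(\rho-h)&\ge h\sinh(\rho-h/2)\ge0.4\,h\sinh\rho&&(\rho\ge h).
\end{align*}
Both right-hand sides exceed $\delta(\sinh\rho+\delta)$. Hence $|\rho_{ij}'-\rho_{ij}|\le4\delta$, which completes the proof of the first assertion.

\emph{Stress and running time.} Run the algorithm for $\varepsilon=\eta,2\eta,4\eta,\dots$, up to the first value above $\max d_{ij}$. Discard any run in which a step fails, and keep the result of smallest stress. One of these values lies between $\varepsilon_d(D)$ and $2\max(\OPT_d(D),\eta)$, and stress is at most $n$ times the maximal error. This gives the stated bound. The entries of $\tau$ may be replaced by rationals within a factor two. Step B2 then consists of $n^{O(d)}$ exact rational operations, and Step B3 of $O(n)$ singular value decompositions of size $d$. It suffices to compute all points to a number of digits that is polynomial in $n$, $\max d_{ij}$ and $\log(1/\eta)$.
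\end{proof}

\subsection{Hardness in dimension at least five}\label{app:five}
A \emph{grid graph} is a finite connected subgraph of $\ZZ^2$ containing the origin. We call its vertices \emph{nodes} and its edges \emph{segments}. Every connected planar graph of maximal degree four has a subdivision that is a grid graph, and one can be found in polynomial time \cite{TT}. Deciding whether such a planar graph is $3$-colourable is NP-hard \cite{GJS}.

\begin{lem}\label{lem:angles}
The following problem is NP-hard. Given are a grid graph and unit vectors $g_v\in\RR^3$ at its nodes, such that the angle across each segment is $30^\circ$ or $90^\circ$. Decide whether there are unit vectors $f_v\in\RR^2$ with the same angles across all segments.
\end{lem}

\begin{proof}
Draw an instance of the colouring problem in the grid and dilate it by four, so that each edge becomes a path of even length $\ell\ge4$. Along this path put the standard basis vectors $e_1,e_2,e_1,\dots,e_2$ at the positions $0,\dots,\ell-3$, followed by
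\[e_3,\qquad(\sqrt3/2,\,1/2,\,0),\qquad e_1.\]
The first $\ell-1$ angles are $90^\circ$ and the last is $30^\circ$. In the plane these angles can be realized exactly when the lines spanned by the two end vectors meet at $60^\circ$. Since the graph is connected, the lines at its vertices then take at most three values and form a proper colouring. Conversely, every proper colouring defines such a system of lines.
\end{proof}

Both reductions use the following notation. Let $m$ bound the number of segments, and let $R=(2m)^{2N}$, where the constant $N$ is large in terms of $d$ and $\gamma$. Dilate the grid graph by $R$. The lattice points on the dilated segments are the \emph{sites}; they satisfy $|x|\le mR$. Sites on disjoint segments are at least $R$ apart. If two segments share a node, then their sites at distances $i$ and $j$ from this node satisfy $|x-x'|^2\ge i^2+j^2$. We will also use
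\begin{equation}\label{eq:elem}
\sum_{i,j=1}^R\frac1{i^2+j^2}\le C\log R,\qquad|\arcosh y-\arcosh y'|\le\frac{|y-y'|}{\min(y,y')-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $d\ge5$]
Take an instance of Lemma~\ref{lem:angles}, put $s=(mR)^{-4}$, and regard the sites as points of $\RR^{d-3}\supset\RR^2$. A \emph{dipole} is a pair $a=(v,x)$, where $x$ is a site on a segment at the node $v$, at distance $t<R$ from the site of $v$. Its amplitude is $\lambda_a=\sqrt{1-t/R}$, and it contributes the two points
\[X_a^\pm=\Big(\sqrt{1+s^2\lambda_a^2}\;P(x),\ \pm s\lambda_ag_v\Big)\in\cH_{d+1}.\]
We add the $d-1$ \emph{anchors} $(P(x),0)$ with $x\in\{0,-e_1,e_1,\dots,e_{d-3}\}$. They are linearly independent, and their Gram matrix has signature $(1,d-2)$. Let $D$ be the distance matrix of all these points. Their number satisfies $R\le n\le4mR+d$.

\emph{Solvable instances.} Replace each $g_v$ by the planar solution $f_v$. This gives points of $\cH_d$. A distance can change only between points of dipoles $a=(v,x)$ and $b=(w,x')$ whose nodes are distinct and non-adjacent. In that case $x\ne x'$, and the Lorentz product changes by at most $2s^2\lambda_a\lambda_b$. It is at least $1+|x-x'|^2/4$ before and after the change. By \eqref{eq:elem} the error is at most
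\[8s^2\lambda_a\lambda_b/|x-x'|^2.\]
Pairs on disjoint segments therefore contribute at most $Cn^2s^4/R^4$ to the squared stress. If the two segments share a node, this node is neither $v$ nor $w$. So $\lambda_a^2=i/R$ and $\lambda_b^2=j/R$, where $i,j\ge1$ are the distances from it, and the squared error is at most $Cs^4R^{-2}/(i^2+j^2)$. Summing with \eqref{eq:elem} gives
\begin{equation}\label{eq:yes}
\OPT_d(D)\le Cms^2\sqrt{\log R}\,/R.
\end{equation}

\emph{Unsolvable instances.} Let $Y$ be any configuration in $\cH_d$ with stress $s^2\sigma$, where $\sigma\le1$. Write $s^2\delta_{pq}$ for the absolute error of the pair $p,q$. Then
\begin{equation}\label{eq:product}
|Y_p\circ Y_q-\cosh d_{pq}|\le s^2\delta_{pq}\sinh(d_{pq}+s^2).
\end{equation}
The right-hand side is at most $Cs^3$ for points at the same site, since then $d_{pq}\le2s$. It is at most $Cs^2\delta_{pq}$ for neighbouring sites and for pairs of anchors, and at most $C(mR)^2s^2$ in all cases.

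The Gram matrix of the embedded anchors is thus within $Cs^2$ of a fixed invertible matrix of signature $(1,d-2)$. Hence the Lorentz-orthogonal complement of their span is a plane on which $\ip VW:=-V\circ W$ is a Euclidean inner product. Put $V_a=(Y_a^+-Y_a^-)/(2s)$, and let $\lambda_af_a$ be the component of $V_a$ in this plane.

For the original points, the vector corresponding to $V_a$ is $(0,\lambda_ag_v)$, which is orthogonal to the anchors. So the products of $V_a$ with the embedded anchors are at most $C(mR)^2s$ in modulus. The components along the anchors therefore contribute at most $C(mR)^4s^2=Cs$ to $V_a\circ V_b$. For $a=(v,x)$ and $b=(w,x')$, expanding $V_a\circ V_b$ and using \eqref{eq:product} gives
\begin{equation}\label{eq:gram}
\lambda_a\lambda_b\,\big|\ip{f_a}{f_b}-\ip{g_v}{g_w}\big|\le
\begin{cases}Cs&\text{if }x=x',\\ C(s+\delta_{xx'})&\text{if }|x-x'|=1,\end{cases}
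\end{equation}
where $\delta_{xx'}$ is the largest $\delta_{pq}$ between points at the two sites.

Fix a segment $vw$ with sites $x_0,\dots,x_R$, starting at $v$. Write $\phi_t=f_{(v,x_t)}$ for $t<R$ and $\psi_t=f_{(w,x_t)}$ for $t>0$. Let $1\le t\le R/2$. By the first case of \eqref{eq:gram}, the Gram matrix of $\phi_t,\psi_t$ is within $CRs$ of that of $g_v,g_w$. So these two vectors form a basis of the plane with bounded dual basis. By both cases of \eqref{eq:gram}, the inner products of $\phi_{t-1}-\phi_t$ with $\phi_t$ and $\psi_t$ are at most $C(s+\delta_{x_{t-1}x_t})\sqrt{R/t}$ in modulus. The same bound follows for $|\phi_{t-1}-\phi_t|$. By Cauchy--Schwarz,
\[|\phi_0-\phi_{R/2}|\le C\zeta,\qquad\text{where }\zeta=\sigma\sqrt{R\log R}+Rs.\]
In the same way $|\psi_R-\psi_{R/2}|\le C\zeta$. The vector $\phi_0$ depends only on the node $v$, and $\psi_R$ only on $w$. We have thus attached to each node a planar vector such that all angles across segments are correct up to $C\zeta$.

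Suppose that $\sigma\le c/(m\sqrt{R\log R})$ with $c$ small. Then this angular error is at most $1^\circ/m$. Measured from the direction at one fixed node, every direction is within $1^\circ$ of a multiple of $30^\circ$. Rounding to these multiples gives an exact solution. For an unsolvable instance we therefore have
\begin{equation}\label{eq:no}
\OPT_d(D)\ge cs^2\big/\big(m\sqrt{R\log R}\big).
\end{equation}

\emph{Conclusion.} The ratio of the bounds \eqref{eq:no} and \eqref{eq:yes} is $c\sqrt R/(m^2\log R)$, which exceeds $10\,n^{1/2-\gamma}$ for large $N$. Choose a rational $\theta$ between two and three times the bound \eqref{eq:yes}. Rounding the entries of $D$ with error at most $\theta/(2n)$ changes the stress of any configuration by at most $\theta/2$, so the gap persists.
\end{proof}

\subsection{Hardness in dimension four}
Only one normal direction is now available, so we transmit heights instead of angles. The source problem is a planar form of Saxe's realization problem on the line \cite{Saxe}.

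\begin{lem}\label{lem:heights}
The following problem is NP-hard. Given are a grid graph and integers $\ell_{vw}\ge0$ on its segments, written in unary. Decide whether there are real numbers $h_v$ with $|h_v-h_w|=\ell_{vw}$ for all segments.
\end{lem}

\begin{proof}
It is NP-hard to decide whether the elements of a given system of triples can be $2$-coloured with no monochromatic triple \cite{Lovasz}. Number the triples $1,2,\dots$. Form a horizontal path with one block of edges for each element. The block has an edge of length $j$ for each triple $j$ containing the element. Span each block of two or more edges from above by an edge whose length is the total length of the block. This forces the height increments within a block to have a common sign, which is the colour of the element.

Now sort the path by length, using adjacent transpositions. To exchange consecutive edges of lengths $j\ne j'$, join their outer endpoints from below by a new path with lengths $j',j$. The four numbers $\pm j\pm j'$ are distinct, so the new edges inherit the signs of the old ones. After sorting, span the three edges of length $j$ from below by an edge of length $j$. This edge can be realized exactly when the three signs are not all equal.

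The resulting graph is planar. Split its vertices by edges of length zero until all degrees are at most four, and draw it in the grid. Give the length of each edge to one of its segments, and length zero to the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $d=4$]
Take an instance of Lemma~\ref{lem:heights}, and let $m$ also bound the sum of the lengths. Define $R$ and the sites as in Appendix~\ref{app:five}, and put $L=R^{3/2}\ge2mR$. We write $O^*(\cdot)$ for bounds that hold up to a factor $R^C$, and take $s$ to be a sufficiently large fixed negative power of $R$.

Each site carries a point called its \emph{marker}, and each site that is not a node carries a second point, its \emph{sensor}. On an oriented segment $vw$ with sites $x_0,\dots,x_R$, the marker at $x_t$ has \emph{nominal height} $0$ for $t\le R/2$ and $\ell_{vw}$ for $t>R/2$. The nominal height of the sensor exceeds that of the marker by
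\[\lambda_t=\sqrt{\min(t,R-t)/R}.\]
We add $L^2$ anchor points at each of the four locations $L\omega_k$, where the $\omega_k$ are $(1,0)$, $(-1,0)$, $(2,0)$ and $(0,1)$. The vectors $(1,\omega_k,|\omega_k|^2)$ are linearly independent. With $x_p$ the location of the point $p$, define
\[\cosh d_{pq}=1+\tfrac12|x_p-x_q|^2+\tfrac12s^2\Delta_{pq}^2.\]
Here $\Delta_{pq}$ is the nominal height of $q$ minus that of $p$ if both lie on a common segment, and $\Delta_{pq}=0$ otherwise. We have $4R^3\le n\le5R^3$.

\emph{Solvable instances.} Take a solution with all $|h_v|\le m$. On each segment choose a sign such that $h_w=h_v\pm\ell_{vw}$, and give a point of nominal height $y$ the height $h_p=h_v\pm y$. Anchors get height zero. Place $p$ at $P(x_p,sh_p)\in\cH_4$.

Pairs on a common segment and pairs of anchors have no error. By \eqref{eq:horo} and \eqref{eq:elem}, any other pair has error at most $s^2(h_p-h_q)^2/|x_p-x_q|^2$. A point at distance $i$ from an end node of its segment differs in height from that node by at most $Cm\sqrt{i/R}$. So on two segments that share a node, the squared error is at most $Cm^4s^4R^{-2}/(i^2+j^2)$. Disjoint segments contribute at most $C(mR)^2m^4s^4/R^4$ in total. Pairs with one anchor contribute at most $C(mR)L^2m^4s^4/L^4=Cm^5s^4/R^2$. Hence
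\begin{equation}\label{eq:yes4}
\OPT_4(D)\le Cm^3s^2\sqrt{\log R}\,/R.
\end{equation}

\emph{Unsolvable instances.} Let $Y$ have stress $s^2\sigma$ with $\sigma\le1$, and define $\delta_{pq}$ as in \eqref{eq:product}. Let $A_k\in\RR^5$ be the average of the $Y_q$ over the anchors $q$ at $L\omega_k$. The Gram matrix of the $A_k$ is within $O^*(s^2)$ of that of the $P(L\omega_k)$. The latter has signature $(1,3)$ and half-integer entries of size $O^*(1)$, so its inverse is $O^*(1)$. The $A_k$ therefore span a hyperplane with a normal $\nu$ satisfying $\nu\circ\nu=-1$. Define heights $h_p$ by
\[Y_p=Y_p^\parallel+sh_p\nu,\]
where $Y_p^\parallel$ lies in this hyperplane.

Fix an interior site $x_t$ of a segment, with marker $p$ and sensor $p'$, and let $q$ be a neighbouring marker on the segment. Let $\sigma_t^2$ be the sum of the $\delta^2$ over all pairs containing $p$ or $p'$, so that $\sum_t\sigma_t^2\le2\sigma^2$. Put $V=Y_{p'}-Y_p$ and $W=Y_q-Y_p$. The definition of $D$ and \eqref{eq:product} give
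\begin{equation}\label{eq:VW}
V\circ V=-s^2\lambda_t^2+O(s^3),\qquad V\circ W=-s^2\lambda_t\Delta_{pq}+O(s^2\sigma_t).
\end{equation}

Next we bound the components in the hyperplane. The points $p$ and $p'$ have the same prescribed distances to the anchors. By \eqref{eq:product} and Cauchy--Schwarz over the $L^2$ anchors at one location, $|V\circ A_k|\le CLs^2\sigma_t$. In particular $V^\parallel\circ V^\parallel=O^*(s^4)$. Moreover $W^\parallel=\sum_k(\mu_k+O^*(s^2))A_k$, where the $\mu_k$ are defined by $P(x_q)-P(x_p)=\sum_k\mu_kP(L\omega_k)$. This equation is equivalent to
\[\sum_k\mu_k\,(1,\omega_k,|\omega_k|^2)=\Big(0,\ \frac{x_q-x_p}L,\ \frac{|x_q|^2-|x_p|^2}{L^2}\Big),\]
so $|\mu_k|\le C/L$. It follows that $V^\parallel\circ W^\parallel=V\circ W^\parallel=O(s^2\sigma_t)$.

Subtracting these components from \eqref{eq:VW} yields
\[(h_{p'}-h_p)^2=\lambda_t^2+O^*(s),\qquad(h_{p'}-h_p)(h_q-h_p)=\lambda_t\Delta_{pq}+O(\sigma_t).\]
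Consequently,
\[\big|\,|h_q-h_p|-|\Delta_{pq}|\,\big|\le C\sigma_t/\lambda_t+O^*(s).\]
Each of the $R$ steps of the segment has an interior endpoint. One step has $|\Delta_{pq}|=\ell_{vw}$, and all others have $\Delta_{pq}=0$. We sum over the steps and use $\sum_t\lambda_t^{-2}\le CR\log R$. The heights of the two end markers then satisfy
\[\big|\,|h_v-h_w|-\ell_{vw}\big|\le C\sigma\sqrt{R\log R}+O^*(s).\]
If $\sigma\le c/(m\sqrt{R\log R})$ with $c$ small, the right-hand side is at most $1/(10m)$. Subtract the height of one node from all heights. Every node height is then within $1/10$ of an integer, and rounding gives an exact solution. So \eqref{eq:no} holds for unsolvable instances with $d=4$ as well.

\emph{Conclusion.} The ratio of the bounds \eqref{eq:no} and \eqref{eq:yes4} is $c\sqrt R/(m^4\log R)$, which exceeds $10\,n^{1/6-\gamma}$ for large $N$. We choose $\theta$ and round $D$ as in the case $d\ge5$.
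\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Agarwala} R. Agarwala, V. Bafna, M. Farach, M. Paterson and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). \emph{SIAM J. Comput.} 28, 1999.
\bibitem{AC} N. Ailon and M. Charikar. Fitting tree metrics: Hierarchical clustering and phylogeny. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{ABH} P. Anderson, A. Bakshi and S. B. Hopkins. Additive approximation schemes for low-dimensional embeddings. \emph{SODA}, 2026.
\bibitem{Bakshi} A. Bakshi, V. Cohen-Addad, S. B. Hopkins, R. Jayaram and S. Lattanzi. Metric embeddings beyond bi-Lipschitz distortion via Sherali--Adams. arXiv:2311.17840.
\bibitem{CK} K. Chowdhary and T. G. Kolda. An improved hyperbolic embedding algorithm. \emph{J. Complex Netw.} 6, 2018.
\bibitem{CDKPT} V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. arXiv:2110.02807.
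\bibitem{DT} G. David and T. Toro. Reifenberg parameterizations for sets with holes. \emph{Mem. Amer. Math. Soc.} 215, 2012.
\bibitem{Day} W. H. E. Day. Computational complexity of inferring phylogenies from dissimilarity matrices. \emph{Bull. Math. Biol.} 49, 1987.
\bibitem{Demaine} E. Demaine, A. Hesterberg, F. Koehler, J. Lynch and J. Urschel. Multidimensional scaling: Approximation and complexity. \emph{ICML}, 2021.
\bibitem{Dhamdhere} K. Dhamdhere. Approximating additive distortion of embeddings into line metrics. \emph{APPROX}, 2004.
\bibitem{ELV} M. E.-Nagy, M. Laurent and A. Varvitsiotis. Complexity of the positive semidefinite matrix completion problem with a rank constraint. In \emph{Discrete Geometry and Optimization}, Springer, 2013.
\bibitem{GJS} M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 1976.
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 2001.
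\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KN} M. Keller-Ressel and S. Nargang. Hydra: A method for strain-minimizing hyperbolic embedding of network- and distance-based data. arXiv:1903.08977.
\bibitem{KN2} M. Keller-Ressel and S. Nargang. Strain-minimizing hyperbolic network embeddings with landmarks. arXiv:2207.06775.
\bibitem{Lovasz} L. Lov\'asz. Coverings and colorings of hypergraphs. \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 1973.
\bibitem{Matousek} J. Matou\v{s}ek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. \emph{Comment. Math. Univ. Carolin.} 31, 1990.
\bibitem{MS} J. Matou\v{s}ek and A. Sidiropoulos. Inapproximability for metric embeddings into $\RR^d$. \emph{Trans. Amer. Math. Soc.} 362, 2010.
\bibitem{Ratcliffe} J. G. Ratcliffe. \emph{Foundations of Hyperbolic Manifolds}. Springer, 2006.
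\bibitem{Sala} F. Sala, C. De Sa, A. Gu and C. R\'e. Representation tradeoffs for hyperbolic embeddings. \emph{ICML}, 2018.
\bibitem{Saxe} J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. \emph{Proc. 17th Allerton Conference}, 1979.
\bibitem{TD} P. Tabaghi and I. Dokmani\'c. Hyperbolic distance matrices. \emph{KDD}, 2020.
\bibitem{TT} R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. \emph{IEEE Trans. Circuits Syst.} 36, 1989.
\bibitem{Walter} J. A. Walter. H-MDS: A new approach for interactive visualization with multidimensional scaling in the hyperbolic space. \emph{Inf. Syst.} 29, 2004.
\bibitem{Wilson} R. C. Wilson, E. R. Hancock, E. Pekalska and R. P. W. Duin. Spherical and hyperbolic embeddings of data. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 36, 2014.
\bibitem{Zhao} X. Zhao, A. Sala, H. Zheng and B. Y. Zhao. Fast and scalable analysis of massive social graphs. Preprint, 2011.
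\end{thebibliography}

\end{document}
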